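# Stable Matchings on Hypercubes: The Sharp Threshold for Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ men and $n$ women answers $k$ yes/no questions uniformly at random and ranks the other side by Hamming distance, with ties broken at random. Karkeh Abadi and Prabhakar raised two questions about this market: (a) how large must $k$ be for the stable matching to be unique, and (b) how far apart are stable partners? They showed that $k\gg n^4$ gives uniqueness and that $k\gg n^6$ makes tie-breaking unnecessary.

We determine both thresholds, assuming only $k\ge\log_2 n$. Uniqueness has a sharp threshold at $k=8\ln^2 n/\ln\ln n$. In the critical window the number of stable matchings converges in law to $2^N$, where $N$ is Poisson with an explicit mean. Tie-breaking becomes unnecessary much later, at $k$ of order $n^2\ln n$. For polylogarithmic $k\ge(\ln n)^{1.9}$ we also show that the matching distance has a logistic limit law.

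## 1 Introduction

Gale and Shapley [6] proved that every marriage market has a stable matching. A market may have many, and then stability alone does not predict the outcome. Knuth [12] gave an integral formula for the expected number of stable matchings under independent uniform preferences, and Pittel [16] showed that this number is asymptotic to $e^{-1}n\ln n$. Short preference lists [11] and unequal sides [3] each leave almost all participants with at most one stable partner.

Karkeh Abadi and Prabhakar [1] studied a different source of uniqueness: preferences based on proximity. In their model of a dating site, each user answers $k$ binary questions and prefers users with similar answers. Multiple stable matchings can then arise only from ties in distance, which become rarer as $k$ grows. They found exponentially many stable matchings at $k=\lfloor\log_2 n\rfloor$ and a unique one for $k\gg n^4$. We know of no later published improvement for this model.

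**Our results.** We close this gap. For every sequence $k=k(n)\ge\log_2 n$,
$$
\mathbb P(\text{the stable matching is unique})=e^{-\lambda}+o(1),\qquad 
\lambda=\sqrt{\frac{\ln n}{32k}}\;\exp\Big(\frac{4\ln^2 n}{k}\Big).\tag{1}
$$

**Uniqueness.** Near the threshold, the only obstruction is a group of two men and two women whose four distances coincide and whose tie-breaking preferences form a cycle. The exponential in (1) measures how much more often the hypercube produces such groups than independent distances would. This factor determines the location of the threshold, so the dependence between distances cannot be neglected.

**Tie-breaking.** A unique stable matching may still depend on how ties were broken. For $k\ge\log_2n$, with high probability it does when $k\ll n^2\ln n$, and it does not when $k\gg n^2\ln n$.

**Matching distance.** For polylogarithmic $k\ge(\ln n)^{1.9}$, we find the distribution of the distance between partners, down to tail probabilities $n^{-1+o(1)}$.

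The main difficulty is that the $n^2$ distances are determined by only $2nk$ bits. A single unlucky group destroys uniqueness, so we must follow the matching to its last pair. By then, the remaining participants have been selected through their distances to everyone else.

Section 2 reviews earlier work and the tools we cite. Section 3 gives the model and the theorems. Section 4 describes the method, and Section 5 concludes. The proofs are in the appendix.

## 2 Background and Previous Work

Consider a bipartite graph of acceptable pairs in which each participant strictly ranks his or her neighbors. An acceptable pair *blocks* a matching if each member is unmatched or prefers the other to his or her partner. A matching with no blocking pair is *stable*. Deferred acceptance with women proposing, in any order, finds the *woman-optimal* stable matching, which gives every woman her best stable partner [6, 14].

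**Theorem 2.1 (Rural Hospital [14]).** *All stable matchings leave the same participants unmatched.*

Besides [1], the closest work concerns distance-based preferences without ties. Holroyd, Martin and Peres [8] compare stable matchings of Poisson processes in $\mathbb R^d$, as $d\to\infty$, with those on the Poisson-weighted infinite tree. On that tree, a point is unmatched at rescaled distance $t$ with probability $1/(1+t)$. Ahlberg, Deijfen and Sfragara [2] obtain the same law for independent edge costs. This law reappears in Theorem 3.4. The comparison in [8] is local, whereas we need $t$ as large as $n^{1-o(1)}$.

Short cycles are known to reveal the geometry of sparse random graphs in polylogarithmic dimension [4]. Liu, Mohanty, Schramm and Yang [13] study such graphs through the concentration of intersections of random caps and their complements, and our Lemma A.3 is a statement of that kind. Our counting formula (8) is a metric version of Knuth's formula [12]. The practice of deleting and reinserting points of a stable matching is familiar from [9].

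We use the inequalities of Hoeffding and McDiarmid, and the following results.

**Theorem 2.2 (Hypercontractivity; see [15]).** *Let $T_\sigma$ be the noise operator on $\{\pm1\}^k$, which multiplies Fourier degree $j$ by $\sigma^j$. Then $\|T_\sigma h\|_2\le\|h\|_{1+\sigma^2}$ for $0\le\sigma\le1$. If $h$ has degree $j$ and $s\ge2$, then $\|h\|_s\le(s-1)^{j/2}\|h\|_2$.*

**Theorem 2.3 ([17], [5]).** *For martingale differences $D_j$ and $s\ge2$, we have $\|\sum D_j\|_s^2\le(s-1)\sum\|D_j\|_s^2$. If $|D_j|\le c$ and $V$ is the sum of the conditional variances, then $\mathbb P(\sum D_j\ge t,\ V\le v)\le\exp(-t^2/(2v+2ct))$.*

**Theorem 2.4 ([7], [10]).** *Let $Y_1,\dots,Y_n$ be independent. For $j<l$, let $H_{jl}=H_{jl}(Y_j,Y_l)$ have conditional mean zero given either variable, and put $H_{lj}=H_{jl}$. Define*
$$
A_1^2=\sum_{j<l}\mathbb EH_{jl}^2,\qquad A_3^2=\max_j\Big\|\sum_{l\ne j}\mathbb E(H_{jl}^2\mid Y_j)\Big\|_\infty,\qquad A_4=\max\|H_{jl}\|_\infty .
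$$
*Let $A_2$ be the supremum of $\mathbb E\sum_{j<l}H_{jl}\,a_j(Y_j)b_l(Y_l)$ over functions with $\mathbb E\sum a_j^2\le1$ and $\mathbb E\sum b_l^2\le1$. For an absolute constant $C$ and all $t>0$,*
$$
\mathbb P\Big(\sum_{j<l}H_{jl}> C\big(A_1t^{1/2}+A_2t+A_3t^{3/2}+A_4t^2\big)\Big)\le3e^{-t}.
$$

## 3 Stable Matching on Hypercubes

### 3.1 The Random Profile Matching Problem

The model is the RPMP-$k$ of [1] under the Hamming distance $d$. The $n$ men and $n$ women have independent uniform profiles in $Q_k=\{\pm1\}^k$. Write $Y_j$ for the profile of woman $j$ and $d_{ij}$ for her distance from man $i$.

To generate uniform tie-breaking lists, take independent uniform variables $\xi_{ij},\eta_{ij}\in(0,1)$. Man $i$ assigns *cost* $d_{ij}+\xi_{ij}$ to woman $j$, and she assigns cost $d_{ij}+\eta_{ij}$ to him. Lower costs are preferred.

Let $Z$ be the number of stable matchings. A participant's distance to his or her partner is the same in all of them [1]. Let $X$ be this *matching distance* for a uniformly chosen participant.

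### 3.2 Our results

All limits are as $n\to\infty$ with $k=k(n)$.

**Theorem 3.1.** *Let $k\ge\log_2n$, and define $\lambda$ by (1).*

*(i) If $\lambda\to\lambda_0\in[0,\infty)$, then $Z$ converges in distribution to $2^N$, where $N$ is Poisson with mean $\lambda_0$.*

*(ii) If $\lambda\to\infty$, then $Z\to\infty$ in probability. If also $k\ge(\ln n)^{1.9}$, then $\log_2Z\ge(1-o(1))\lambda$ with high probability.*

Passing to subsequences gives (1). Substituting for $k$ gives the threshold and its window.

**Corollary 3.2.** *Fix $\epsilon>0$. With high probability the stable matching is unique if $k\ge(8+\epsilon)\ln^2n/\ln\ln n$, and is not unique if $\log_2n\le k\le(8-\epsilon)\ln^2n/\ln\ln n$. For fixed $c\in\mathbb R$,*
$$
k=\frac{8\ln^2n}{\ln\ln n-\ln\ln\ln n+c+o(1)}\quad\Longrightarrow\quad\mathbb P(Z=1)\to\exp\big(-e^{c/2}/16\big).
$$

Say that *tie-breaking is unnecessary* if one matching is the only stable matching for every choice of tie-breaking lists.

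**Theorem 3.3.** *Let $k\ge\log_2n$. The probability that tie-breaking is unnecessary tends to $1$ if $k/(n^2\ln n)\to\infty$, and to $0$ if $k/(n^2\ln n)\to0$.*

Put $q_r=2^{-k}\binom kr$ and $p_r=\sum_{s<r}q_s$.

**Theorem 3.4.** *Let $(\ln n)^{1.9}\le k\le(\ln n)^{O(1)}$. Uniformly over $r$ with $p_r\le\exp(-(\ln n)^{0.15})$,*
$$
\mathbb P(X\ge r)=\frac{1+o(1)}{1+np_r}.
$$
*In particular, let $r_n$ be the least $r$ with $np_r\ge1$. Then $r_n=k/2-(1+o(1))\sqrt{(k\ln n)/2}$, and for each real $t$,*
$$
\mathbb P\Big(\sqrt{8\ln n/k}\,(X-r_n)\ge t\Big)\to\frac1{1+e^t}.
$$

These theorems are proved in Appendix A.5.

## 4 Stable Matching Level by Level

Write $L=\ln n$, $\theta=\sqrt{L/k}$ and $\rho_r=1-2r/k$. Let $\mu(h)$ be the average of $h$ over $Q_k$, and let $T=T_{1/50}$. Throughout, $n$ is large, the constant $C$ may change from line to line, and asymptotic estimates are uniform over the stated ranges.

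### 4.1 Tie graphs

In the *$r$-market*, only pairs at distance less than $r$ are acceptable. Its unmatched participants are the *survivors at $r$*. Let $m_r$ be their number on each side. The *tie graph* $G_r$ joins a surviving man and woman when their distance is exactly $r$.

**Lemma 4.1.** *The stable matchings of the $(r+1)$-market are the unions of a stable matching of the $r$-market and a stable matching of $G_r$. The number of stable matchings of a graph is at most its number of families of vertex-disjoint cycles, counting the empty family.*

*Proof.* See Appendix A.1.

Thus $Z$ is a product over the tie graphs, and forests contribute a factor of $1$. A 4-cycle is a *swap* if its preferences run cyclically around it. For independent uniform preferences this has probability $2/16$. A component that is a 4-cycle contributes a factor of $2$ if it is a swap, and $1$ otherwise.

In the woman-optimal matching of the $r$-market, let $b_j$ be woman $j$'s cost for her partner, with $b_j=r$ if she has none. Write $[t]=\min(1,\max(0,t))$. A new man with profile $x$ fails to block this matching with probability
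$$
V_r(x)=\prod_j\big(1-[b_j-d(x,Y_j)]\big).\tag{2}
$$
The *row* of man $i$ consists of his profile and $(\xi_{ij},\eta_{ij})_j$. Let $\mathcal F_r$ be generated by $Y=(Y_j)$ and the identities and rows of the men who do not survive at $r$.

**Lemma 4.2.** *Deleting surviving men does not change the woman-optimal matching of the $r$-market. The $\mathcal F_r$ increase with $r$. Given $\mathcal F_r$, the rows of the surviving men are independent, their profiles have density proportional to $V_r$, and their tie-breaking variables for pairs at distance $r$ are independent and uniform.*

*Proof.* See Appendix A.1.

### 4.2 The bulk of the market

Call $k$ *moderate* if $L^{1.9}\le k\le L^{O(1)}$. For moderate $k$, set
$$
M=\exp(L^{0.15}),\qquad r_0=\min\{r:p_r\ge n^{-4}\},\qquad R=\max\{r:p_r\le1/M\}.
$$
Note that $k$ and $\exp(O(L^2/k))$ are both $M^{o(1)}$.

Fix $r$. Let $F$ be the product (2) with each factor divided by its average over $Q_k$. Let $F^0$ be the same normalized product over the matched women only. For a set $J$ of surviving women, let $\psi_J(x)$ indicate that $d(x,Y_j)=r$ for all $j\in J$. Put $\Gamma_{jl}=\mu(\psi_{\{j,l\}})/q_r^2$, and let $\tau_r\ge1$ be the mean of $\Gamma_{jl}^2$ for two independent uniform profiles.

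Level $r$ is *typical* if the following hold. Here $m=m_r$, and $j,l,e$ range over distinct surviving women.

- **(T1)** $F^0\le n^4$ and $TF^0\le2$ everywhere.
- **(T2)** $\mu(\psi_JF)\le(1+2/L)\mu(\psi_J)+n^{-29}$ whenever $|J|\le3$.
- **(T3)** $\mu(\psi_JF)\ge(1-1/L)\mu(\psi_J)$ if $J=\emptyset$, or if $J=\{j,l\}$ and $\Gamma_{jl}\ge1/L$.
- **(T4)** $\big|\sum_{j,l}\Gamma_{jl}^2-m^2\tau_r\big|\le2m^2\tau_r/L$. Also $\sum_l\Gamma_{jl}\le2m$ for each $j$, and $\sum_e\mu(\psi_{\{j,l,e\}})\le mq_r^3(\Gamma_{jl}+1)$ for each $j,l$.

**Proposition 4.3.** *Let $k$ be moderate. With probability $1-O(n^{-2})$, no man and woman are closer than $r_0$, and every level $r_0\le r\le R$ is typical and satisfies $m_r=(1+o(1))\,n/(1+np_r)$.*

*Proof.* See Appendix A.3.

Typicality would follow from concentration inequalities if the costs $b_j$ were independent of $Y$. To handle their dependence, we compare the market with one that has independent distances. The likelihood ratio is at most $e^U$ for an explicit function $U$. For a suitable $u$, we show that $U>u$ has probability at most $e^{-10u}$ under independent profiles, once unusually close profiles are excluded. The real market is therefore unlikely to have $u<U\le4u$ at any moment of deferred acceptance. A single step raises $U$ by at most $u$, so $U$ never crosses this interval.

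### 4.3 The last participants

At level $R$, about $M$ participants remain on each side. We treat them by a spectral estimate, which also covers the whole market when $k$ is large.

**Proposition 4.4.** *(i) Let $k$ be moderate. Suppose that, with high probability, every cycle in every $G_r$ with $r<R$ is a 4-cycle forming a component. Then with high probability all $G_r$ with $r\ge R$ are forests.*

*(ii) If $k>L^{11}$, then with high probability all $G_r$ are forests. If $k/(n^2L)\to\infty$, then with high probability they all have maximum degree at most one.*

*Proof.* See Appendix A.4.

## 5 Conclusion

For $k\ge\log_2n$, the Hamming market has two widely separated thresholds. About $8\ln^2n/\ln\ln n$ questions make the outcome independent of which side proposes, while order $n^2\ln n$ questions are needed to make it independent of the tie-breaking lists. These are asymptotic statements, and the iterated logarithms suggest slow convergence.

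Below the critical window we have proved only a lower bound on $Z$. A matching upper bound remains open, as does the effect of biased or correlated answers.

## A Appendix

### A.1 Proofs omitted from Section 4.1

**Proof of Lemma 4.1.** Deleting matched pairs at distance $r$ does not affect whether a closer pair blocks. A pair at distance $r$ can block only if neither member has a closer partner. This proves the first claim. By Theorem 2.1, two stable matchings of a graph differ by a family of disjoint cycles, which proves the second. ∎

**Proof of Lemma 4.2.** Let $S$ be a set of men, and let $\pi$ be the woman-optimal matching of the $r$-market without $S$. If no man in $S$ blocks $\pi$, then $\pi$ is stable in the full $r$-market and $S$ survives.

Conversely, suppose that $S$ survives. Every stable matching of the full $r$-market remains stable without $S$, and every woman likes $\pi$ at least as much. Hence no man in $S$ blocks $\pi$, and $\pi$ is woman-optimal in the full $r$-market.

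So the surviving men are exactly $S$ if and only if $\pi$ matches all other men and no man in $S$ blocks $\pi$. Given $Y$ and the other rows, this is a separate condition on each row in $S$. It has conditional probability (2) given the profile, and it involves only pairs closer than $r$. Finally, $\mathcal F_{r+1}$ determines the woman-optimal matching of the $(r+1)$-market, and hence the survivors at $r$. ∎

### A.2 Estimates on the hypercube

Stirling's formula and $q_{s-1}/q_s=s/(k-s+1)$ give two standard estimates. If $0<\rho_r\to0$ and $k\rho_r^2\to\infty$, then
$$
q_r/p_r\sim2\rho_r,\qquad \ln(1/p_r)=\tfrac12k\rho_r^2+O\big(\ln(k\rho_r^2)+k\rho_r^4\big).\tag{3}
$$
If $1\le D=o(k)$ and $e^{-D}\le p_r\le1/2$, then
$$
q_r/p_r=O\big(\sqrt{D/k}\big).\tag{4}
$$
In particular, for moderate $k$ we have $p_{r_0}\sim n^{-4}$ and $p_R\sim1/M$, and $k^{-1/2}\le q_r/p_r\le C\theta$ for $r_0\le r\le R$.

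**Lemma A.1.** *Let $k$ be moderate and $a\le4$. Let $B_1,\dots,B_a$ be closed balls with radii in $[r_0,R]$ whose centers have pairwise inner products at most $zk$, where $z\ge0$. Then*
$$
\mu\Big(\bigcap_i B_i\Big)\le\prod_i\mu(B_i)^{(1-o(1))/(1+(a-1)z)}.
$$

*Proof.* Write $B_i=\{x:\langle x,y_i\rangle\ge kt_i\}$. On the intersection, $\langle x,\sum t_iy_i\rangle\ge k\sum t_i^2$. Also $|\sum t_iy_i|^2\le k(1+(a-1)z)\sum t_i^2$. Apply Hoeffding's inequality and (3). ∎

Call $y,y'$ *separated* if $\langle y,y'\rangle\le20\sqrt{kL}$. A uniform point fails to be separated from a given point with probability at most $n^{-200}$. For separated centers, the exponent in Lemma A.1 is $1-o(1)$. Let $\mathsf{Sep}$ be the event that all the $Y_j$ are pairwise separated.

Averaging over spheres of radius $r$ multiplies Fourier degree $j$ by a number $\gamma_j=\gamma_j(r)\in[-1,1]$. We have $\gamma_0=1$, $\gamma_{k-j}=(-1)^r\gamma_j$, and, by Parseval's identity,
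$$
\sum_j\binom kj\gamma_j^2=\frac1{q_r},\qquad\sum_j\binom kj\gamma_j^4=\tau_r.\tag{5}
$$

**Lemma A.2.** *Put $D=\ln(1/q_r)$ and $v=k\rho_r^2$.*

*(i) $\gamma_j^2\le(e^2(j+D)/k)^j$ for $j\ge1$.*

*(ii) If $v\to\infty$, then $\gamma_j\sim\rho_r^j$ uniformly for $j\le v^{1/3}$.*

*(iii) If $k$ is moderate, $r\le R$ and $q_r\ge n^{-20}$, then $\tau_r\sim2\exp(k\rho_r^4)=M^{o(1)}$.*

*Proof.* (i) Hypercontractivity, applied to the normalized indicator of the sphere, gives $\binom kj\gamma_j^2\delta^j\le e^{2\delta D}$ for $0\le\delta\le1$. Take $\delta=j/(j+D)$ and use $\binom kj\ge(k/j)^j$.

(ii) On the sphere around $(1,\dots,1)$ the coordinates sum to $k\rho_r$. Multiplying by a character of degree $j$ and averaging gives
$$
k\rho_r\gamma_j=j\gamma_{j-1}+(k-j)\gamma_{j+1}.
$$
By induction, $|\gamma_{j+1}/(\rho_r\gamma_j)-1|\le4j/v$ for $j\le v^{1/3}$. Multiply these ratios.

(iii) By (3), $v\to\infty$, $v=O(L)$ and $D\le v$. Hence $k\rho_r^4=v^2/k=o(v^{1/3})$. We split the second sum in (5) into ranges.

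- By (ii), the terms with $j\le v^{1/3}$ sum to $(1+o(1))\exp(k\rho_r^4)$.
- By (i), a term with $v^{1/3}<j\le v$ is at most $(Cv^2/(jk))^j$. These terms sum to $o(1)$.
- By the first identity in (5), a term with $v<j\le k/2$ is at most $e^{2D}/\binom kj\le(Cv/k)^v$. These terms also sum to $o(1)$.

The symmetry $j\leftrightarrow k-j$ gives the factor $2$. ∎

**Lemma A.3.** *Let $k$ be moderate, $r_0\le r\le R$, $p=p_{r+1}$ and $u=p^{-1/10}$. For at most $n$ indices $j$, let $\phi_j(x,y)$ be a function of $d(x,y)$, with mean $\bar\phi_j$, such that*
$$
\mathbf 1\{d<s_j\}\le\phi_j\le\mathbf 1\{d\le s_j\},\qquad r_0\le s_j\le r,\qquad\sum_jp_{s_j+1}\le3L.
$$
*For independent uniform $Y_j$, put $\Phi(x)=\prod_j(1-\phi_j(x,Y_j))/(1-\bar\phi_j)$. Then $\Phi\le n^4$. For fixed $x\in Q_k$ and $\psi:Q_k\to[0,1]$, each of the following fails with probability at most $e^{-u^3}$.*

*(a) $T\Phi(x)\le2$.*

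*(b) $\mu(\psi\Phi)\le(1+1/L)\mu(\psi)+n^{-30}$.*

*(c) If $\mu(\psi)\ge n^{-10}$ and $\mu(\psi\,\phi_j(\cdot,Y_j))\le p^{0.8}\mu(\psi)$ for all $j$, then $\mu(\psi\Phi)\ge(1-1/L)\mu(\psi)$.*

*Proof.* The bound $\Phi\le n^4$ follows from $\sum\bar\phi_j\le3L$. In (b) we may therefore assume $\mu(\psi)\ge n^{-34}$.

Let $\nu$ be the measure given by $\nu(h)=Th(x)$ for (a), and by $\nu(h)=\mu(\psi h)/\mu(\psi)$ for (b) and (c). In both cases Hoeffding's inequality shows that a sample from $\nu$ has inner product above $k/25$ with any given point with probability at most $n^{-100}$.

Sample $s=\lceil u^4\rceil\le n^2$ points $x_a$ independently from $\nu$. Call a point *fresh* if its inner products with all earlier points are at most $k/25$. If $s'$ points are fresh, Bonferroni's inequality and Lemma A.1 give
$$
\mathbb E_Y\prod_{x_a\text{ fresh}}\Phi(x_a)\le\prod_j\frac{1-s'\bar\phi_j+s^2\bar\phi_j^{1.9}}{(1-\bar\phi_j)^{s'}}\le\exp(6Ls^2p^{0.9})=1+o(1).
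$$
Given the earlier points, each point fails to be fresh with probability at most $n^{-98}$, and it then contributes a factor of at most $n^4$. Hence $\mathbb E\,\nu(\Phi)^s\le2$. By Markov's inequality,
$$
\mathbb P\big(\nu(\Phi)>1+1/L\big)\le2\exp(-u^4/(2L)).\tag{6}
$$
This proves (a) and (b).

For (c), let $\Phi_j$ be the partial products, $S_j=\nu(\Phi_j)$ and $D_j=\nu(\Phi_{j-1}\phi_j(\cdot,Y_j))$. Write $\mathbb E_{j-1}$ for expectation given the earlier profiles. Then
$$
\mathbb E_{j-1}D_j=\bar\phi_jS_{j-1},\qquad S_j-S_{j-1}=\frac{\mathbb E_{j-1}D_j-D_j}{1-\bar\phi_j}.
$$
Apply (b), with the failure bound (6), to every $S_j$ and, conditionally on $Y_j$, to every $D_j$. Outside these failure events, the hypothesis of (c) gives $S_j\le2$ and $D_j\le\delta:=3p^{0.8}$ for all $j$. With $D_j'=\min(D_j,\delta)$, we then have
$$
\nu(\Phi)-1\ge\sum_j\frac{\mathbb E_{j-1}D_j'-D_j'}{1-\bar\phi_j}.
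$$
The right side is a martingale with increments at most $2\delta$. When all $S_j\le2$, its conditional variances sum to at most $CL\delta$. By Theorem 2.3, it then falls below $-1/L$ with probability at most $\exp(-u^8/(CL^3))$. ∎

### A.3 Proof of Proposition 4.3

At stage $r\in[r_0,R]$ we write $p=p_{r+1}$ and $u=u_r=p^{-1/10}$. Note that $u$ exceeds every fixed power of $k$.

#### States

A *state* $\omega$ at stage $r$ consists of:

- a partial matching;
- values $(d_{ij},\xi_{ij},\eta_{ij})$ for its pairs, with $r_0\le d_{ij}\le r$;
- a set of *admitted* women, of the form $\{1,\dots,j\}$ with at most one element removed, which contains all women matched at distance $r$.

The state is *initial* if nobody is admitted, and *final* if all women are.

Give man $i$ a threshold $a_i$ and woman $j$ a threshold $b_j$. For a matched participant, the threshold is the cost of the partner. For an unmatched man or an unmatched admitted woman it is $r+1$. For any other woman it is $r$. The *level* $\ell$ of a participant is the distance to the partner, or $r$ if there is none.

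A state is *valid* for a market if its pairs have the recorded values and no other pair has both $d_{ij}+\xi_{ij}<a_i$ and $d_{ij}+\eta_{ij}<b_j$. Equivalently, it records a stable matching of the $r$-market together with a stable matching of $G_r$ restricted to the admitted women.

A state is *regular* if, for each $s\in[r_0,r]$, at most $2/p_s$ men have level at least $s$. Put $\alpha_i=p_{\ell_i+1}$ for men and $\beta_j=p_{\ell_j+1}$ for women. In a regular state,
$$
\alpha_i\le p,\qquad\#\{i:\alpha_i\ge t\}\le3/t,\qquad\sum_i\alpha_i\le3L,\tag{7}
$$
and the same holds for the $\beta_j$. The last bound follows by integrating $\min(n,3/t)$.

#### A counting formula

Let $\phi_{ij}=[a_i-d]\,[b_j-d]$, regarded as a function of two profiles at distance $d$. It lies between $\mathbf 1\{d<s\}$ and $\mathbf 1\{d\le s\}$, where $s=\min(\ell_i,\ell_j)$. Define mean-zero kernels $h_{ij}$ by
$$
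1+h_{ij}=\begin{cases}\mathbf 1\{d=\ell_i\}/q_{\ell_i}&\text{if $i$ and $j$ are partners},\\(1-\phi_{ij})/(1-\bar\phi_{ij})&\text{otherwise},\end{cases}
$$
and put
$$
W_i=\mu\Big(\prod_j\big(1+h_{ij}(\cdot,Y_j)\big)\Big),\qquad U=U(\omega,Y)=\sum_i(W_i-1).
$$

In the *independent market*, the $d_{ij}$ are independent Binomial$(k,1/2)$ variables. Let $\mathfrak m(\cdot)$ be the expected number of valid states from a given set in that market.

In the real market, the rows are independent given $Y$, and validity is a separate condition on each row. The likelihood of the condition on row $i$ is $W_i$ times its likelihood in the independent market. Since $\prod W_i\le e^U$, every measurable set $\mathcal E$ satisfies
$$
\mathbb E\,\#\{\text{valid }\omega:(\omega,Y)\in\mathcal E\}\le\int\mathbb E_Y\big[e^{U}\mathbf 1_{\mathcal E}\big]\,\mathfrak m(d\omega).\tag{8}
$$
On the right, $\omega$ is fixed and the $Y_j$ are independent and uniform.

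We need two bounds on $\mathfrak m$. In the independent market, given the earlier levels, $G_s$ is a random bipartite graph with edge probability $q_s'=q_s/(1-p_s)$. Regularity gives $m_sq_s'=O(\theta)$. The expected number of families of disjoint cycles in $G_s$ is then at most $\exp(\sum_{a\ge2}(m_sq_s')^{2a})\le2$. By Lemma 4.1 and successive conditioning,
$$
\mathfrak m(\text{regular states at stage }r)\le(n+1)^22^{k+1}.\tag{9}
$$

Put $\Lambda=m_r^2q_r'$ and $\varepsilon=\theta^{1/3}$. A final state is *off track* if its number of pairs at distance $r$ differs from $\Lambda$ by more than $\varepsilon\Lambda+u^2$. Stable matchings are maximal. With $m=m_r$, the expected number of maximal matchings of size $s$ in $G_r$ is
$$
\binom ms^2s!\,(q_r')^s(1-q_r')^{(m-s)^2}\le\frac{\Lambda^se^{-\Lambda}}{s!}\,e^{2mq_r's}.
$$
Since $mq_r'=o(\varepsilon^2)$, the Chernoff bound with parameter $\pm\varepsilon/2$ bounds the sum over off-track sizes by $2e^{-\varepsilon u^2/2}$. Therefore
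$$
\mathfrak m(\text{regular off-track final states at stage }r)\le2^{k+2}e^{-\varepsilon u^2/2}.\tag{10}
$$

#### The tail of $U$

**Lemma A.4.** *For a fixed regular state and independent uniform $Y_j$, we have $\mathbb P(\mathsf{Sep},\ U>u)\le e^{-10u}$.*

*Proof.* Put $w_{ij}=1$ for partners and $w_{ij}=\min(\alpha_i,\beta_j)$ otherwise. Expand the products defining the $W_i$. The linear terms vanish. Grouping the terms of degree at least three by their three largest indices gives
$$
U=\sum_{j<l}H_{jl}(Y_j,Y_l)+\sum_{J=\{j_1<j_2<j_3\}}\zeta_J(Y_{j_1},Y_{j_2},Y_{j_3}),
$$
where
$$
H_{jl}(y,y')=\sum_i\mu\big(h_{ij}(\cdot,y)h_{il}(\cdot,y')\big),
$$
$$
\zeta_J(y_1,y_2,y_3)=\sum_i\mu\Big(\prod_{j<j_1}\big(1+h_{ij}(\cdot,Y_j)\big)\prod_{a=1}^3h_{ij_a}(\cdot,y_a)\Big).
$$
Both kinds of kernel are bounded by $n^{11}$ in absolute value.

*Step 1: pointwise bounds.* Let $B_{ij}$ be the indicator of $d\le\min(\ell_i,\ell_j)$ divided by its mean, which is $\min(\alpha_i,\beta_j)$. Then $|h_{ij}|\le kw_{ij}(1+B_{ij})$, and $1+h_{ij}\le kB_{ij}$ for partners. For separated $y,y'$, Lemma A.1 and (7) give
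$$
|H_{jl}(y,y')|\le\sum_i(w_{ij}w_{il})^{0.99}\le\sum_i\alpha_i^{1.98}+2p^{0.99}\le p^{0.9}.\tag{11}
$$

Call a triple *admissible* for $J$ if its points are separated from each other and from all $Y_j$ with $j<j_1$. Use the same bounds on the $i$th term of $\zeta_J$. Each resulting integral involves at most four balls with separated centers, and a product $\Phi$ over the non-partners $j<j_1$.

Apply Lemma A.3(b), conditionally on the partner's profile, and then Lemma A.1. The losses are powers of $k$ and $o(1)$ powers of the ball measures. They are absorbed by a factor $(\min_{j\in J}w_{ij})^{-0.01}$, since this minimum is at most $2/M$ and at most every ball measure involved. A union bound over $i$, $J$ and the $2^{3k}$ triples now shows that, with probability at least $1-e^{-u^2}$, all the events
$$
E_J=\Big\{|\zeta_J|\le c_J\text{ on all admissible triples}\Big\},\qquad c_J=\sum_i\prod_{j\in J}w_{ij}^{0.99},
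$$
occur. The event $E_J$ depends only on the $Y_j$ with $j<j_1$.

For non-partners, $w_{ij}^{0.99}\le\alpha_i^{0.4}\beta_j^{0.59}$. For partners, $\alpha_i=\beta_j$. Hence
$$
c_J\le\Big(\sum_i\alpha_i^{1.2}+3p^{0.21}\Big)\prod_{j\in J}\beta_j^{0.59},\qquad\sum_Jc_J^2\le CL^5p^{0.94}\le p^{0.9}.
$$

*Step 2: the terms of degree at least three.* Set $\zeta_J$ to zero unless $E_J$ holds and its argument is admissible. Then center it in each of its three arguments, and call the result $\zeta_J'$. We have $|\zeta_J'|\le8c_J$.

The original kernel was already centered in each argument. Resampling points of an admissible triple makes it inadmissible with probability at most $3n^{-199}$. So on $\mathsf{Sep}\cap\bigcap_J E_J$, the sums $\sum\zeta_J$ and $\sum\zeta_J'$ differ by at most $1$.

The sum $\sum\zeta_J'$ is a martingale in $j_3$. Given $Y_{j_3}$, each increment is a martingale in $j_2$. Given also $Y_{j_2}$, each increment of that is a martingale in $j_1$. Three applications of Theorem 2.3 with $s=u^2$ give
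$$
\Big\|\sum_J\zeta_J'\Big\|_s^2\le64s^3\sum_Jc_J^2\le64p^{0.3}.
$$
Thus $|\sum\zeta_J'|\le1$ with probability at least $1-e^{-u^2}$.

*Step 3: the quadratic terms.* Set $H_{jl}$ to zero on non-separated pairs and subtract its mean. The result depends only on distance, so it is centered in each argument. On $\mathsf{Sep}$ this changes the sum by at most $1$. It changes the quantities $A_1,A_2,A_3$ of Theorem 2.4 by at most $n^{-50}$, so we may estimate these for the original kernels. By (11), the new kernels have $A_4\le2p^{0.9}$.

Let $\hat h_{ij}(I)$ be the eigenvalue of the kernel $h_{ij}$ on the character indexed by $I\subseteq\{1,\dots,k\}$. Then $\hat H_{jl}=\sum_i\hat h_{ij}\hat h_{il}$.

The eigenvalues of $\mathbf 1\{d=s\}$ have $\ell^4$ norm $q_s\tau_s^{1/4}$. By Lemma A.2(iii), this is $q_sM^{o(1)}$ if $q_s\ge n^{-20}$. Otherwise it is at most $q_s^{3/4}\le n^{-15}$, by (5). Summing over spheres gives $\|\hat h_{ij}\|_{\ell^4}\le w_{ij}M^{o(1)}$. Hence, by (7),
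$$
\|H_{jl}\|_2\le M^{o(1)}\sum_iw_{ij}w_{il}\le M^{o(1)}(3L+2)\min(\beta_j,\beta_l).
$$
Using $\min(\beta_j,\beta_l)^2\le\beta_j\beta_l$, we get $A_1=M^{o(1)}$ and $A_3^2\le pM^{o(1)}$.

It remains to show that $A_2=o(1)$. For $I\ne\emptyset$, pair the points of $Q_k$ along a coordinate in $I$. Only pairs crossing the boundary contribute to the eigenvalue of $\mathbf 1\{d\le s\}$, so it is at most $q_s$ in absolute value. Thus $|\hat h_{ij}(I)|\le C\theta w_{ij}$ for non-partners, while $|\hat h_{ij}(I)|\le1$ for partners. A man has at most one partner, so
$$
|\hat H_{jl}(I)|\le C\theta\,(w^{\top}w)_{jl}\qquad(j\ne l).
$$
Dyadic summation using (7) gives $\sum_j\min(\alpha,\beta_j)\beta_j^{1/2}\le C\alpha^{1/2}$ for every $\alpha>0$, and likewise with the sides exchanged. By Schur's test, the matrix $(\min(\alpha_i,\beta_j))$ has bounded operator norm. The partner entries add at most $1$. Decomposing by characters, we conclude that $A_2\le C\theta\|w\|^2=O(\theta)$.

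With $t=11u$, all four terms in Theorem 2.4 are $o(u)$. The modified quadratic sum is therefore at most $u/2$ with probability at least $1-3e^{-11u}$. Combining the three steps proves the lemma. ∎

#### Typicality for a fixed state

Fix a regular initial state with $m\ge p^{-1/4}/4$ unmatched women. Conditions (T1)–(T4) depend only on its thresholds and on $Y$. We claim that, for independent uniform $Y_j$,
$$
\mathbb P(\mathsf{Sep},\text{ not typical})\le e^{-u^2}.\tag{12}
$$

Condition (T1) follows from Lemma A.3(a) and a union bound over $Q_k$.

For (T2) and (T3), condition on the profiles in $J$ and apply Lemma A.3(b) and (c) to the other women. On the support of $\psi_J$, each omitted factor equals $1/(1-p_r)$. The hypothesis of (c) is immediate for $J=\emptyset$. For $J=\{j,l\}$ it holds on $\mathsf{Sep}$, because $\mu(\psi_J)\ge q_r^2/L$ and three separated balls meet in measure at most $p^{3-o(1)}$.

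For (T4), Lemma A.1 shows that $\Gamma_{jl}$ and $\mu(\psi_{\{j,l,e\}})/q_r^3$ are at most $p^{-0.01}$ for separated profiles. Truncate both at this value. This changes nothing on $\mathsf{Sep}$, and it changes the mean of $\Gamma_{jl}^2$ by $o(1/n)$. Before truncation, their means over the last profile are $1$ and $\Gamma_{jl}$, respectively. Apply McDiarmid's inequality to the first sum in (T4) and Hoeffding's to the others. Each failure probability is at most $2\exp(-mp^{0.04}/(CL^2))$. Since $mp^{0.04}\ge u^{2.1}/4$, a union bound proves (12).

#### Following deferred acceptance

Combine (8), (9), (10), (12) and Lemma A.4, and sum over the stages. With probability $1-O(n^{-2})$, the event $\mathsf{Sep}$ holds, no man and woman are closer than $r_0$, and no valid regular state is of any of these kinds:

1. a state with $u<U\le4u$;
2. an atypical initial state with $m\ge p^{-1/4}/4$ and $U\le4u$;
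3. an off-track final state with $U\le4u$.

We work on this event. At stage $r$, run woman-proposing deferred acceptance on $G_r$, admitting the women in order. Admitting a woman who was matched at an earlier stage changes nothing. Any other woman, when admitted, takes her favorite man in $G_r$ among those who would accept her, if there is one. A displaced woman is removed from the admitted set and is readmitted in the next step.

Every state visited is valid, and the stage ends with the woman-optimal matching. Levels do not change during a stage, so regularity is preserved. The final state of one stage and the initial state of the next have the same kernels $h_{ij}$, and hence the same $U$.

**Claim.** *If the initial state of a stage is regular and typical, then each step of the stage raises $U$ by at most $u$.*

A step changes at most two women's thresholds and one man's partner and threshold. It affects $W_i$ only for men of level $r$. For such a man, the integrand of $W_i$ is always at most $2F$ if he is unmatched, and at most $2F\psi_{\{l\}}/q_r$ if his partner is $l$. Indeed, his $\phi_{ij}$ are at least their initial values, and the normalizing constants change by a total factor of at most $\exp(O(m_rq_r))\le2$. By (T2), the man whose partner changes contributes $O(1)$.

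For any other man, changing the threshold of woman $j$ changes $h_{ij}$ by at most $C(\psi_{\{j\}}+q_r)\mathbf 1\{d\ge r\}$. By (T2), $W_i$ changes by at most $Cq_r$ if he is unmatched, and by at most $Cq_r(1+\Gamma_{jl})$ if his partner is $l$. On $\mathsf{Sep}$, both bounds are at most $p^{0.98}$. There are at most $3/p$ such men, so the total change is $O(p^{-0.02})\le u$. This proves the claim.

Put $m_r^*=n/(1+np_r)$, and note that $m_r^*\ge p^{-1/4}/2$. We prove by induction that $m_r=(1+o(1))m_r^*$ and that stage $r$ starts with $U\le2u_r$. At $r_0$ we have $m_{r_0}=n$ and $U\le n((1-p_{r_0})^{-n}-1)=o(1)$.

Suppose that the assertion holds up to $r$. The initial state is regular. By exclusions 1 and 2, it has $U\le u$ and is typical. By the claim and exclusion 1, $U\le u$ throughout the stage. The next stage therefore starts with $U\le u_r\le2u_{r+1}$. By exclusion 3,
$$
m_r-m_{r+1}=(1+O(\varepsilon))m_r^2q_r+O(u_r^2)=o(m_r),
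$$
and so
$$
\frac1{m_{r+1}}-\frac1{m_r}=(1+o(1))q_r+O\Big(\frac{M^{-1/20}}{m_r^*}\Big).
$$
These error bounds are uniform, since they use only $m_s/m_s^*\in[1/2,2]$ for $s\le r$. Summing over the stages so far and using $kM^{-1/20}\to0$ gives $1/m_{r+1}=(1+o(1))(1/n+p_{r+1})$. This completes the induction. ∎

### A.4 Proof of Proposition 4.4

For part (ii), redefine $R=0$ and $M=n$. In both parts, put
$$
\kappa=k^{1/10},\qquad K=e^\kappa,\qquad\tilde q_r=q_r+K^{-2},\qquad r_1=\max\{r:p_r\le1/2\}.
$$
Then $M$ and $k$ are $K^{o(1)}$. A probability density $f$ with respect to $\mu$ is *$b$-smooth* if $Tf\le K^b$ and $f\le n^4K^b$. Conditioning a $b$-smooth density on an event of probability at least $1/K$ gives a $(b+1)$-smooth density.

**Lemma A.5.** *Let $f,g$ be 3-smooth. Let $\mathsf A_r$ be the operator on $L^2(\mu)$ with kernel $\sqrt{f(x)}\,\mathbf 1\{d(x,y)=r\}\sqrt{g(y)}$.*

*(i) For every $r$, the Schatten 4-norm of $\mathsf A_r$ is at most $3\tilde q_r$.*

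*(ii) If $1/K\le p_r\le1/2$, then independent samples from $f$ and $g$ are closer than $r$ with probability $(1+o(1))p_r$.*

*Proof.* Let $\Pi_j$ project onto degree $j$, so that $\mathsf A_r=\sum_jq_r\gamma_j\sqrt f\,\Pi_j\sqrt g$. The terms $j=0$ and $j=k$ have rank one and norm $q_r$. We show that the 4-norms of the other terms sum to $o(\tilde q_r)$.

If $h$ is homogeneous of degree $j\ge1$, then $h^2=(50^jTh)^2\le2500^jT(h^2)$. Apply Hölder's inequality and hypercontractivity with $s=1+\kappa/j$:
$$
\mu(fh^2)\le2500^j\mu\big((Tf)h^2\big)\le2500^jK^{3/s}\|h\|_{2s}^2\le\big(C(1+\kappa/j)\big)^j\|h\|_2^2.
$$
The same bound holds in degree $k-j$, since multiplication by the parity character does not change $h^2$. We also have
$$
|q_r\gamma_j|\le\tilde q_r\big(e^2(j+4\kappa)/k\big)^{j/2},
$$
by Lemma A.2(i) if $q_r\ge K^{-4}$, and by (5) otherwise. Since $\Pi_j$ has rank at most $(ek/j)^j$, the terms of degrees $j$ and $k-j$ have 4-norm at most
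$$
\tilde q_r\Big(C(1+\kappa/j)^{3/2}(j/k)^{1/4}\Big)^j.
$$
The base is $O(k^{-1/10})$ for $j\le\kappa$. It is at most $1/2$ for $\kappa<j\le\delta k$, if $\delta$ is a small constant. These terms therefore sum to $o(\tilde q_r)$.

For $\delta k<j<(1-\delta)k$, identity (5) bounds the 4-norm by $n^4K^3\binom kj^{-1/4}=e^{-\Omega(k)}$. These terms sum to $o(K^{-2})$, which proves (i).

The probability in (ii) is $\sum_{s<r}\langle\sqrt f,\mathsf A_s\sqrt g\rangle$. Degree $0$ contributes $p_r$. Degree $k$ contributes at most $|\sum_{s<r}(-1)^sq_s|\le q_{r-1}=o(p_r)$, by (4). The other degrees contribute $o(p_r+kK^{-2})=o(p_r)$. ∎

Sample $s$ men from $f$ and $s$ women from $g$, all independently. Let $\Delta_r(s)$ be the probability that no man and woman are closer than $r$.

**Lemma A.6.** *Let $f,g$ be 2-smooth, $r\le r_1$, $s\le2M$ and $sp_r\le\kappa/3$. Then $\Delta_r(s)\ge\frac13e^{-3s^2p_r}$. If $p_r\ge1/K$, then also $\Delta_r(s)\le2e^{-s^2p_r/4}$.*

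*Proof.* Suppose first that $p_r\ge1/K$. Reveal the women in order, and let each cover the points closer than $r$ to her. Call a step *exceptional* if the uncovered $f$-mass is at least $1/K$ and the step covers a fraction of it outside $[p_r/2,3p_r/2]$.

Each step is exceptional with conditional probability at most $2/K$. Otherwise we could condition $f$ on the uncovered set and $g$ on one of the two ways of being exceptional, contradicting Lemma A.5(ii).

With probability at least $1/2$, no step is exceptional. The uncovered mass is then at least $(1-3p_r/2)^s\ge e^{-3sp_r}$, so $\Delta_r(s)\ge\frac12e^{-3s^2p_r}$.

For the upper bound, at least half of the steps are exceptional with probability at most $(8/K)^{s/2}\le e^{-s^2p_r/4}$. Otherwise the uncovered mass is at most $\max(1/K,e^{-sp_r/4})=e^{-sp_r/4}$.

If $p_r<1/K$, compare with the first radius $r'$ such that $p_{r'}\ge1/K$. It has $p_{r'}\le2/K$, which gives $\Delta_r(s)\ge1/3$. ∎

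#### Deleting survivors

Let $r^\circ$ be the first level at least $R$ whose tie graph has a cycle, with $r^\circ=\infty$ if there is none. We may assume that all cycles below $R$ are 4-cycles forming components.

Let $R\le r\le r^\circ$, and let $S$ be a set of survivors at $r$. Then *deleting $S$ does not change the set of stable matchings of the $r$-market.* This follows by induction over the levels below $r$. The set $S$ avoids the 4-cycles, because their vertices are all matched. In a tree, the unique stable matching remains stable and unique when unmatched vertices are deleted.

For an arbitrary set $S$, let $f_r^{-S}(x)$ be the probability that a new man at $x$ blocks no stable matching of the $r$-market without $S$. This is the product (2) for that market, with each $b_j$ replaced by its largest value over stable matchings. Define $g_r^{-S}$ in the same way for a new woman.

Call $S$ *harmless at $r$* if no member blocks a stable matching of the $r$-market without $S$, and no man and woman in $S$ are closer than $r$. Harmless sets survive. Conversely, under our assumption on cycles, every set of survivors at $r\le r^\circ$ is harmless.

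**Claim.** *With high probability, $m_R\le2M$, and the normalizations of $f_r^{-S}$ and $g_r^{-S}$ are 2-smooth for every $R\le r\le r^\circ$ and every nonempty set $S$ of survivors at $r$.*

In part (i), use Proposition 4.3 at level $R$. Let $v_0$ be the product of the averages of the matched women's factors in (2). Then $m_R\le2M$, and by (T3),
$$
\mu(V_R)=v_0(1-p_R)^{m_R}\mu(F)\ge v_0/10.
$$
In part (ii), take $v_0=1$ and $F^0=V_R=1$. For the sets in the claim, the deletion property gives
$$
f_r^{-\emptyset}\le f_r^{-S}\le v_0F^0.
$$
By (T1), it suffices to prove that $\mu(f_r^{-\emptyset})\ge\mu(V_R)/K$ whenever $m_r\ge1$.

Fix a man $i$ and condition on the market without him. Let $P_i$ be his conditional probability of surviving at $R$. The events that $\{i\}$ is harmless at $r$ decrease in $r$, and have conditional probabilities $\mu(f_r^{-\{i\}})$. So the conditional probability that he is harmless at some $r$ with $\mu(f_r^{-\{i\}})<P_i/K$ is at most $P_i/K$. The probability that this happens to any man is at most $\mathbb Em_R/K=o(1)$.

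If $i$ survives at $r\le r^\circ$, then he is harmless, $f_r^{-\{i\}}=f_r^{-\emptyset}$, and $P_i=\mu(V_R)$ by Lemma 4.2 and its proof. This proves the claim for $f$. Exchanging the sexes proves it for $g$.

Let $\mathcal G$ be the event that the claim and our assumption on cycles both hold. Let $\mathcal B$ be a property of the profiles of a set of $a$ men and $b$ women. For $R\le r\le r_1$ and an integer $\bar m$,
$$
\mathbb P\big(\mathcal G,\ r\le r^\circ,\ m_r\le\bar m,\ \text{some set of survivors at $r$ has }\mathcal B\big)\le\binom{\bar m}a\binom{\bar m}b\sup_{f,g}\frac{\mathbb P_{f,g}(\mathcal B)}{\Delta_r(\max(a,b))}.\tag{13}
$$
The supremum is over 2-smooth densities, and $\mathbb P_{f,g}$ denotes independent sampling.

To prove (13), let $\mathcal A_S$ be the event that the $r$-market without $S$ has at most $\bar m-a$ unmatched men and that both its normalized densities are 2-smooth. This event depends only on the market without $S$. Given that market, and given that $S$ is harmless, the profiles in $S$ are independent samples from these densities, conditioned on no man and woman being closer than $r$. The left side of (13) is therefore at most the supremum times
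$$
\sum_S\mathbb P(\mathcal A_S,\ S\text{ harmless}).
$$
Each event in this sum implies that $S$ survives and $m_r\le\bar m$. So at most $\binom{\bar m}a\binom{\bar m}b$ of them occur together, which proves (13).

#### Counting survivors

Fix a constant $B\ge100$. Define a sequence of levels by starting at the last $r$ with $p_r\le1/M$ and repeatedly passing to the first $r'$ with $p_{r'}\ge100p_r$, as long as $r'\le r_1$. By (4), $p_{r'}\le101p_r$. On $\mathcal G$, the starting level has $m_r\le B/p_r$.

Suppose that $m_r\le B/p_r$ but $m_{r'}\ge s:=\lceil B/p_{r'}\rceil$. Then some $s$ men and $s$ women surviving at $r$ contain no pair closer than $r'$. By (13) and Lemma A.6, the probability that this occurs together with $\mathcal G$ and $r\le r^\circ$ is at most
$$
6(101e)^{2s}\exp\big(-s^2p_{r'}/4+3s^2p_r\big)\le e^{-s}.
$$
The values of $s$ are distinct integers, each at least $2B$. So with probability at least $1-e^{-B}-o(1)$,
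$$
m_r\le\bar m_r:=\Big\lfloor\min\Big(2M,\frac{101B}{p_{\min(r,r_1)}}\Big)\Big\rfloor\qquad\text{for all }R\le r\le r^\circ.\tag{14}
$$

#### Excluding cycles and ties

For all $r\ge R$ we have $\bar m_r\tilde q_r=O(k^{-0.45})$. If $1/K\le p_r\le1/2$, this follows from (4). If $p_r<1/K$, it follows from $q_r\le2/K$. If $r>r_1$, it follows from $q_r\le k^{-1/2}$ and $\bar m_r=O(1)$.

Under $\mathbb P_{f,g}$, a specified cycle on $2a$ vertices has all its distances equal to $r$ with probability $\operatorname{tr}(\mathsf A_r\mathsf A_r^*)^a\le(3\tilde q_r)^{2a}$. Apply (13) at level $\min(r,r_1)$. The denominator is at least $\frac13e^{-303Ba}$, by Lemma A.6. So the probability that $\mathcal G$ and (14) hold and $r^\circ=r$ is at most
$$
\sum_{a\ge2}(C\bar m_r\tilde q_r)^{2a}=O(k^{-1.8}),
$$
where $C$ depends on $B$. Sum over $r\le k$, let $n\to\infty$, and then let $B\to\infty$. This shows that $r^\circ=\infty$ with high probability.

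For the last assertion of (ii), a specified two-edge path has both distances equal to $r$ with probability at most $\|\mathsf A_r\|^2\le9\tilde q_r^2$. By (13), the probability that some tie graph contains such a path is at most
$$
e^{-B}+o(1)+C\sum_r\bar m_r^3\tilde q_r^2.
$$
The levels with $p_r<n^{-4}$, the levels above $r_1$, and the terms $K^{-2}$ contribute $o(1)$ to the sum. On the remaining levels $q_r\le C\theta p_r$, so they contribute at most
$$
C\theta\int_0^1\min(n,1/t)^3\,t\,dt=O(n\theta).
$$
This tends to zero when $k/(n^2L)\to\infty$. Again let $B\to\infty$. ∎

### A.5 Proofs omitted from Section 3

**Proof of Theorem 3.4.** By Lemma 4.1, $\mathbb P(X\ge r)=\mathbb Em_r/n$. Proposition 4.3 gives the tail formula, including for $r<r_0$, where $m_r=n$ with high probability. By (3), $\rho_{r_n}\sim\sqrt{2L/k}$, and
$$
\ln(np_r)=\sqrt{8L/k}\,(r-r_n)+o(1)\qquad\text{for }|r-r_n|=O(1/\theta).
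$$
This gives the location of $r_n$ and the logistic limit. ∎

For the lower bounds we need one more lemma. Let $k\ge\log_2n$, and let $\bar r\ge0$ be the largest $r$ with $np_{r+1}\le1$. Let $\bar G$ be the graph of all man–woman pairs at distance at most $\bar r$. A *fork* is a man and two women whose two distances are equal and at most $\bar r$.

**Lemma A.7.** *Consider either forks, or swaps with all four distances equal to $\bar r$. If their expected number tends to infinity, then the number $N$ of them that form components of $\bar G$ tends to infinity in probability.*

*Proof.* Condition on the profiles of such a set $S$. The balls of radius $\bar r$ around its women cover measure $a\le2/n$, and those around its men cover measure $b\le2/n$. The set is a component with probability $(1+O(1/n))e^{-n(a+b)}\ge e^{-5}$. Thus $\mathbb EN\to\infty$.

Distinct components are disjoint. Two disjoint sets $S,S'$ are both components with probability at most
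$$
(1+O(1/n))\,e^{-n(a+b+a'+b')}e^{nc},
$$
where $c\le4/n$ is the total overlap of the corresponding covered sets. A uniformly random translation of $S'$ preserves its law, its type, $a'$ and $b'$. Under this translation, $c$ has mean $aa'+bb'\le8/n^2$. Hence $\mathbb EN(N-1)\le(1+o(1))(\mathbb EN)^2$, and Chebyshev's inequality applies. ∎

**Proof of Theorem 3.1.** By passing to subsequences, it suffices to treat three ranges.

*Range 1: $\log_2n\le k<L^{1.9}$.* Here $\lambda\to\infty$. The maximality of $\bar r$ gives $nq_{\bar r}\ge1/(2k^2)$. The entropy bound $q_r\ge e^{-k\rho_r^2}/(k+1)$ gives $k\rho_{\bar r}^2\ge L/2$, and hence $k\rho_{\bar r}^4\ge L^{0.1}/4$.

By Lemma A.2(ii), the term $j=200$ in (5) shows that $\tau_{\bar r}=\Omega(L^{20})$. The expected number of swaps at distance $\bar r$ is therefore
$$
\tfrac18\binom n2^2q_{\bar r}^4\tau_{\bar r}=\Omega(k^{-8}L^{20})\to\infty.
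$$
A swap that forms a component of $\bar G$ is a component of $G_{\bar r}$. By Lemmas A.7 and 4.1, $Z\to\infty$ in probability.

*Range 2: $k>L^{11}$.* Here $\lambda\to0$, and Proposition 4.4(ii) gives $Z=1$ with high probability.

*Range 3: $L^{1.9}\le k\le L^{11}$.* For $r_0\le r<R$, put
$$
\lambda_r=\frac{(m_r^*q_r)^4\tau_r}{32},\qquad m_r^*=\frac n{1+np_r}.
$$
Condition on $\mathcal F_r$. Suppose that level $r$ is typical and that $m=m_r$ obeys the estimate of Proposition 4.3. Both conditions are $\mathcal F_r$-measurable. Write $q=q_r$, so that $mq=O(\theta)$.

Let $P_J=\mu(\psi_JF)/\mu(F)$. By Lemma 4.2, this is the probability that a surviving man is adjacent in $G_r$ to all women in $J$, and the men are independent. Conditions (T2)–(T4) give
$$
P_j\le2q,\qquad\sum_{l\ne j}P_{jl}\le3mq^2,\qquad\sum_{j\ne l}P_{jl}^2\sim m^2q^4\tau_r,\qquad\sum_{e\ne j,l}P_{jle}\le2mq^3(\Gamma_{jl}+1).
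$$
We draw three consequences for the conditional expected numbers of cycles in $G_r$.

- The expected number of 4-cycles is $\binom m2\sum_{j<l}P_{jl}^2\sim8\lambda_r$. Each is a swap with probability $1/8$.
- The expected number of 4-cycles that are not components is $O(mq)\lambda_r$. The first bound above accounts for an extra adjacent man, and the fourth for an extra adjacent woman.
- Let $P$ be the matrix $(P_{jl})$ with zero diagonal. Its operator norm is at most its largest row sum. So the expected number of longer cycles is at most
$$
\sum_{a\ge3}m^a\operatorname{tr}P^a\le m^2\sum_{j\ne l}P_{jl}^2\sum_{a\ge3}(3m^2q^2)^{a-2}=O(\theta^2)\lambda_r.
$$

Delete from $G_r$ the men who survive at $r+1$, and let $N_r$ count the components of the remaining graph that are swaps. This count is $\mathcal F_{r+1}$-measurable. It includes every swap that is a component of $G_r$, and distinct swaps in it use disjoint sets of men. Hence
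$$
\mathbb E(N_r\mid\mathcal F_r)\sim\lambda_r,\qquad\mathbb E\big(N_r(N_r-1)\mid\mathcal F_r\big)\le(1+o(1))\lambda_r^2.\tag{15}
$$
If our conditions on level $r$ fail, replace $N_r$ by an independent Poisson variable of mean $\lambda_r$. Then (15) always holds, in the correspondingly enlarged filtration. With high probability no replacement is made.

Next we evaluate $\bar\lambda=\sum_r\lambda_r$. Put $s=\ln(1/p_r)$. By (3), consecutive values of $s$ differ by $(2+o(1))\rho_r$, and
$$
\rho_r\sim\sqrt{2s/k},\qquad k\rho_r^4=\frac{4s^2}k+o(1),\qquad m_r^*q_r\sim\frac{2\rho_r}{1+e^{s-L}}.
$$
By Lemma A.2(iii),
$$
\bar\lambda\sim\frac12\int_{\ln M}^{4L}\Big(\frac{2s}k\Big)^{3/2}\frac{e^{4s^2/k}}{(1+e^{s-L})^4}\,ds.
$$
The passage to the integral is valid because the mesh tends to zero and the integrand has bounded logarithmic derivative. For the same reason, $\max_r\lambda_r=o(\bar\lambda)$.

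If $L^2/k$ is bounded, then both $\bar\lambda$ and $\lambda$ tend to zero. If $L^2/k\to\infty$, the integral is concentrated where $L-s$ is positive and of order $k/L$. Since $1\ll k/L\ll L$,
$$
\bar\lambda\sim\frac12\Big(\frac{2L}k\Big)^{3/2}\frac k{8L}\,e^{4L^2/k}=\lambda.
$$

Put $N=\sum_rN_r$. Let $D$ count the cycles in the tie graphs below $R$ other than 4-cycles forming components. On the event of Proposition 4.3, we have $Z\ge2^{N-D}$, and the expectation of $D$ restricted to this event is $o(\bar\lambda)$.

If $\lambda\to\infty$, then by (15) the conditional means of the $N_r$ sum to $(1+o(1))\lambda$, and their conditional variances sum to $o(\lambda^2)$. Hence $(N-D)/\lambda\to1$ in probability, which proves (ii).

If $\lambda\to\lambda_0<\infty$, then for fixed $z\in(0,1)$, estimate (15) gives
$$
\mathbb E(z^{N_r}\mid\mathcal F_r)=\exp\big(-(1-z+o(1))\lambda_r\big).
$$
By successive conditioning, $N$ converges to a Poisson variable of mean $\lambda_0$. With high probability $D=0$, so Proposition 4.4(i) shows that the remaining tie graphs are forests. By Lemma 4.1, $Z=2^N$ with high probability, which proves (i). ∎

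**Proof of Theorem 3.3.** Suppose that $k/(n^2L)\to\infty$. By Proposition 4.4(ii), with high probability every tie graph has maximum degree at most one. By induction on $r$, the same tie graphs then arise for every choice of tie-breaking lists. The union of their edges is always the only stable matching.

Now suppose that $k/(n^2L)\to0$. The expected number of forks is $n\binom n2\sum_{r\le\bar r}q_r^2$. If $k<L^{1.9}$, this is $\Omega(n/k^4)$. If $k\ge L^{1.9}$, then (3) gives $q_r=\Theta(\theta/n)$ for $\bar r-1/\theta\le r\le\bar r$, so the expected number is $\Omega(n\theta)$. In both cases it tends to infinity.

By Lemma A.7, with high probability some fork is a component of $\bar G$. In every stable matching, its man is matched to whichever of its two women comes first on his tie-breaking list. The outcome therefore depends on that list. ∎
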